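\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\ord}{ord}
\newenvironment{astep}[1]
 {\par\medskip\noindent\textbf{Step #1.}\ \itshape\ignorespaces}
 {\par\medskip}

\title{Intersecting two non-crossing sets of algebraic arcs in parallel with near-linear work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ red and blue algebraic arcs of bounded degree in the plane, where arcs of the same color are disjoint and no two arcs overlap. A red and a blue arc may cross several times. We show that $O(n\log^{10}n)$ cuts suffice to obtain pieces any two of which meet at most once, and that $\Omega(n\log n)$ cuts can be necessary. The same bounds hold for the maximum number of tangencies. On a CREW-PRAM with constant-time algebraic operations, we count the intersection points on every arc in $O(\log n)$ time with $O(n\log^{12}n)$ processors. Afterwards the $k$-th intersection point on any input arc can be found in $O(\log^3 n)$ time. The bounds previously available for cutting and counting were close to $n^{3/2}$, even sequentially.
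\end{abstract}

\section{Introduction}

Many algorithms that compare two planar shapes examine the overlay of two sets of curves, red and blue, neither of which has crossings of its own. The overlay may have quadratic size, so one would like to obtain information about it without constructing it. For example, Alt and Scharf~\cite{AS} complete a parallel computation of the Hausdorff distance by finding the first and the last intersection point on each of $n$ such curves, in $O(\log n)$ time on $O(n\log n)$ processors. They require the two sets to be \emph{well-behaved}. The essential part of this condition is that a red and a blue curve meet at most twice. It holds for line segments and the edges of their Voronoi diagram, but it fails for two sets of conics or cubic splines.

In this paper we ask how restrictive that condition is. We show that for algebraic arcs of any fixed degree it can be enforced at the cost of a polylogarithmic factor.

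Let us recall where the condition is used. The algorithm of~\cite{AS} considers the curves of one color that span a vertical slab, sorted from bottom to top. A curve of the other color that meets each of them at most twice can reverse its direction in this order only twice. Its intersections are therefore described by three intervals of ranks. With three crossings per pair there is no such description. The parabolas $y=x^3-(x-t)^3$, $t=1,\dots,n$, are pairwise disjoint, and the cubic $y=x^3$ is tangent to all of them. After a small perturbation it zigzags across each one. For curves that are not algebraic, one can even replace every crossing of a grid by a tiny zigzag. Then $\Omega(n^2)$ cuts are needed before any two pieces meet at most once (compare~\cite{TT}).

For straight segments, the red-blue intersections can be counted in $O(n\log n)$ time~\cite{CEGS,PS}. For algebraic arcs with several crossings per pair, we know only of results for general arrangements. Ellenberg, Solymosi and Zahl~\cite{ESZ} bound the number of tangencies by $O(n^{3/2})$. Sharir and Zahl~\cite{SZ} show that $O(n^{3/2}\operatorname{polylog}n)$ cuts produce \emph{pseudo-segments}, i.e., pieces that pairwise meet at most once. An algorithm is given in~\cite{AAEZ}, and a recent preprint~\cite{circles} reduces the number of cuts for circles and parabolas. Chan, Cheng and Zheng~\cite{CCZ} count the intersection points in $O(n^{3/2+\varepsilon})$ time.

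Near-linear bounds on tangencies and cuts need disjointness in \emph{both} colors. Indeed, take $n$ points and $n$ lines with $\Omega(n^{4/3})$ incidences, replace the points by tiny congruent circles, and shift each line by their radius. This gives $\Omega(n^{4/3})$ tangencies. For two sets of disjoint $x$-monotone curves, Pach, Suk and Treml~\cite{PST} and Keszegh and P\'alv\"olgyi~\cite{KP} proved that the maximum number of touching pairs is $\Theta(n\log n)$. A touching pair in their sense has only one common point and does not cross, so this bound does not apply to zigzags.

\begin{definition}
Fix a constant $d$. An \emph{arc} is the graph of a real-analytic function on a bounded open interval that is contained in an algebraic curve of degree at most $d$. Two sets $A$ (red) and $B$ (blue) of arcs are \emph{admissible} if the arcs of each set are pairwise disjoint, and every red arc has finitely many points in common with every blue arc.
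\end{definition}

We identify an arc with its function. Endpoints do not belong to an arc, so arcs of one color may share them. Every bounded connected piece of an algebraic curve of degree $d$ without vertical segments splits into $O(1)$ arcs and points. To \emph{cut} an arc means to remove a point from it. Two arcs are \emph{tangent} at a common point if they have the same slope there.

\begin{problem}[Red-Blue Cutting Problem]
Given admissible sets $A$ and $B$, cut their arcs so that every red piece meets every blue piece at most once, and is not tangent to it.
\end{problem}

We use the CREW-PRAM model. As usual for algebraic curves, a processor solves any real algebraic problem of constant size in constant time~\cite{BPR}. All algorithms are deterministic. Hidden constants depend only on $d$, and the exponents of the logarithms do not depend on it.

\begin{theorem}\label{thm:cut}
For admissible sets $A$ and $B$ with $|A|+|B|=n$, the red-blue cutting problem has a solution with $O(n\log^{10}n)$ cuts. It can be computed in $O(\log n)$ time on $O(n\log^{10}n)$ processors. In particular, there are $O(n\log^{10}n)$ points at which a red arc is tangent to a blue arc.
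\end{theorem}

As a consequence, the first-last intersection problem of~\cite{AS} can be solved in polylogarithmic time with near-linear work for all admissible sets. More generally, we obtain access to every intersection point:

\begin{theorem}\label{thm:count}
For admissible sets $A$ and $B$ with $|A|+|B|=n$, the number of intersection points on every arc, and their total number, can be computed in $O(\log n)$ time on $O(n\log^{12}n)$ processors. Within the same bounds we can build a data structure of size $O(n\log^{12}n)$ from which one processor, given an arc of $A\cup B$ and a number $k$, finds the $k$-th intersection point from the left on that arc in $O(\log^3n)$ time.
\end{theorem}

The sequential running time is $O(n\log^{13}n)$. At least one logarithmic factor in Theorem~\ref{thm:cut} is unavoidable:

\begin{theorem}\label{thm:low}
There are admissible sets of $n$ red line segments and blue parabolic arcs in total with $\Omega(n\log n)$ tangencies. There are also such sets without tangencies that require $\Omega(n\log n)$ cuts.
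\end{theorem}

\section{Segment Tree and Steady Tree}

Our algorithm uses one standard data structure and one new one. All trees below have height $O(\log n)$.

\paragraph{Segment Tree.}
Given a set of bounded open intervals, take the gaps between consecutive endpoints as the leaves of a balanced binary tree. For a node $v$, let $I_v$ be the smallest open interval containing the gaps below $v$. An input interval \emph{covers} $v$ if it contains $I_v$, and $v$ is a highest node with this property on its root path. The \emph{cover-list} $C(v)$ holds the intervals that cover $v$. The \emph{end-list} $E(v)$ holds those that cover a proper descendant of $v$. Each input interval occurs in $O(\log n)$ lists. Up to finitely many points, it is the disjoint union of the $I_v$ over the nodes $v$ that it covers. Arcs are stored by their $x$-ranges.

With parallel sorting~\cite{Cole}, the tree and the lists for $N$ intervals are built in $O(\log N)$ time on $O(N\log N)$ processors.

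\paragraph{Orders of Algebraic Functions.}
Say that an analytic function $h$ has \emph{degree at most $D$} if $P(x,h(x))=0$ for a nonzero polynomial $P$ of degree at most $D$ in each variable. This property is preserved by the substitutions $x\mapsto\pm x+e$ and $x\mapsto1/x$. By elimination, there is a constant $D=D(d)$ that bounds the degree of every linear combination of at most three arcs, and of every quotient of two such combinations. We fix this $D$.

For a positive function $h$ and a \emph{center} $e$, define the \emph{order}
\[
 \ord h(x)=(x-e)\,\frac{h'(x)}{h(x)} .
\]
Thus $|x-e|^q$ has order $q$. The order of a quotient is the difference of the orders. The order of a sum of positive functions is the mean of their orders, weighted by their values.

We need two facts. The first is a classical property of finitely valent functions~\cite{Hay}, and the second is a Newton polygon estimate. We include their short proofs.

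\begin{lemma}\label{la:bounded}
There is a constant $L=L(D)$ with the following property. For every positive analytic function $h$ of degree at most $D$ on an open interval, one can compute in constant time a set $Z(h)$ of $O(1)$ points such that
\[
 |h'(x)/h(x)|\le L/\min(x-e,\,e'-x)
\]
on every subinterval $(e,e')$ that avoids $Z(h)$.
\end{lemma}

\begin{proof}
Assume that $h$ is not constant, and choose $P$ irreducible over $\mathbb C$. Regard $P$ as a polynomial in $y$. Its leading coefficient, its constant coefficient and its discriminant are nonzero polynomials in $x$. Let $Z(h)$ consist of the real parts of their complex zeros.

The open complex disk of radius $\rho=\min(x-e,e'-x)$ about $x$ contains none of these zeros. Hence $h$ continues to a holomorphic function without zeros on this disk, and $\varphi=\log h$ is holomorphic there. By Bloch's theorem~\cite[Ch.~XII]{Con}, the image of $\varphi$ contains an open disk of radius $c\rho|\varphi'(x)|$, where $c>0$ is an absolute constant. If this radius exceeded $\pi D$, the image would contain $D+1$ points differing by multiples of $2\pi i$. Then $h$ would take some value $y_0$ at $D+1$ points. This is impossible, because $P(\cdot,y_0)$ is a nonzero polynomial of degree at most $D$. So $L=\pi D/c$ suffices.
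\end{proof}

\begin{lemma}\label{la:gap}
There is a constant $\Lambda=\Lambda(D)$ with the following property. Let $h$ be positive, analytic and of degree at most $D$ on $[x_1,x_2]\subset(0,\infty)$. If $xh'(x)/h(x)\le1/(2D)$ on this interval, then $h(x_2)\le\Lambda h(x_1)$.
\end{lemma}

\begin{proof}
The polynomial $P$ has at most $M=(D+1)^2$ terms. At a point of the graph of $h$ they sum to zero, so the two largest absolute values differ by a factor of at most $M$. In the coordinates $s=\ln x$, $t=\ln y$, the graph is therefore covered by at most $M^2$ closed bands
\[
 |ps+qt+\gamma|\le\ln M ,
\]
where $(p,q)$ is a nonzero integer vector with $|p|,|q|\le D$.

We traverse the graph from left to right in jumps. Choose a band containing points of the graph arbitrarily close to the right of the current point. It contains the current point as well. Jump to the last point of the graph in this band. No band is used twice, so there are at most $M^2$ jumps.

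For one jump we have $|p\Delta s+q\Delta t|\le2\ln M$ and $\Delta t\le\Delta s/(2D)$. Suppose that $\Delta t>0$. If $p=0$, then $\Delta t\le2\ln M$. If $p\ne0$, then
$\Delta s\le D\Delta t+2\ln M\le\Delta s/2+2\ln M$,
and again $\Delta t\le2\ln M$. Hence $\Lambda=M^{2M^2}$ suffices.
\end{proof}

The point of Lemma~\ref{la:gap} is that $\Lambda$ does not depend on $x_2/x_1$. This keeps our bounds independent of the coordinates of the input.

\paragraph{Steady Tree.}
Put $\eta=1/(6D)$, and round $L$ up to a positive multiple of $\eta$. Let $J$ be an open interval with a center $e\notin J$. A positive function $h$ is \emph{steady} on $J$ if, for some integer $\kappa$,
\[
 \ord h(x)\in[\kappa\eta,(\kappa+1)\eta]\subseteq[-L,L]\qquad\text{for all }x\in J .
\]
We call $\kappa$ the \emph{class} of $h$, choosing one if there are two. There are $O(1)$ classes. Subdividing until functions behave like powers of the distance to a center is an idea from the preparation theorems of real analytic geometry, see e.g.~\cite{LR}.

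A \emph{steady tree} on $J$ is a binary search tree of disjoint arcs defined throughout $J$, ordered from bottom to top, such that $|a-m|$ is steady on $J$ whenever $m$ is a proper ancestor of $a$. All orders refer to one common center.

The \emph{bounds} $\ell(m)$ and $u(m)$ of a node $m$ are its nearest proper ancestors lying below and above it, respectively. The open region between them is the \emph{strip} of $m$. Nodes on the two outermost paths lack a bound, and their strips are unbounded on that side. The arcs of the tree that lie in the strip of $m$ are exactly those in the subtree of $m$.

A node $m$ with both bounds $\ell,u$ stores a \emph{table} of constant size. For each pair of classes $(\kappa,\lambda)$, consider the arcs $a$ in the subtree of $m$ for which $a-\ell$ has class $\kappa$ and $u-a$ has class $\lambda$. If there are any, the table has an entry with the lowest of them, $a^-$, and the highest, $a^+$.

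\section{A Parallel Algorithm for the Red-Blue Cutting Problem}

The first four steps distribute the arcs of each color among steady trees. In Steps 1 to 3 the two colors are processed separately.

\begin{astep}{1}
Build a segment tree for the arcs. Arrange the cover-list of each node, restricted to the interval of that node, in a balanced binary search tree $T$ by $y$-order. For $a\in T$, let $H(a,T)$ be the set of all functions $|m-m'|$, where $m\ne m'$ lie on the path from the root of $T$ to $a$, inclusive.
\end{astep}

Each set $H(a,T)$ has $O(\log^2n)$ elements. Next we make their orders bounded.

\begin{astep}{2}
For each tree $T$ and each $a\in T$, subdivide the interval of $T$ at the points of $Z(h)$, $h\in H(a,T)$. For each $T$, build a segment tree for all the resulting intervals. Bisect the interval of each of its nodes. Give each half $J$ the center $e$ that is its common endpoint with the interval of the node. Assign $a$ to $(T,J)$ if one of the intervals of $a$ covers that node.
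\end{astep}

If $a$ is assigned to $(T,J)$, then $|\ord h|\le L$ on $J$ for all $h\in H(a,T)$, by Lemma~\ref{la:bounded}. Moreover, all arcs assigned to $(T,J)$ have the same center.

\begin{astep}{3}
For each arc $a$ assigned to $(T,J)$, cut the part of $a$ above $J$ wherever a nonconstant function $\ord h$, $h\in H(a,T)$, equals a multiple of $\eta$. Call the resulting subarcs \emph{fragments} with \emph{label} $(T,J)$.
\end{astep}

On the $x$-range of such a fragment, every function in $H(a,T)$ is steady. Each arc is the disjoint union of its fragments and some of their endpoints.

\begin{astep}{4}
Build one segment tree for the fragments of both colors. For each node $v$ and each label $(T,J)$ occurring in $C(v)$, take the arcs that have a fragment with this label in $C(v)$. Form the union of their root paths in $T$, restrict it to $I_v$, and compute its tables.
\end{astep}

Any node and proper ancestor in this union lie on one of the chosen root paths. Hence the union is a steady tree on $I_v$, with the center of $J$.

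We now define a constant-time test that recognizes subarcs needing no further cuts. Let $\beta$ be an arc in the strip of a node $m$ with bounds $\ell$ and $u$. Let $x$ be an abscissa of $\beta$, and let $(\kappa,\lambda)$ be an entry of the table of $m$ with $a^-(x)\le\beta(x)\le a^+(x)$. We call $x$ a
\begin{align*}
 &\text{\emph{falling witness} if}
 &&\ord(\beta-\ell)(x)\le(\kappa+1)\eta
 &&\text{and}\quad\ord(u-\beta)(x)\ge\lambda\eta,\\
 &\text{\emph{rising witness} if}
 &&\ord(\beta-\ell)(x)\ge\kappa\eta
 &&\text{and}\quad\ord(u-\beta)(x)\le(\lambda+1)\eta .
\end{align*}
We say that $\beta$ is \emph{suspicious} at $m$ if it has witnesses of both kinds, possibly for different entries. At a node that lacks a bound, every $\beta$ is suspicious.

\begin{astep}{5}
For each node $v$, each fragment $b\in C(v)\cup E(v)$ and each steady tree of the other color at $v$, do in parallel: Restrict $b$ to $I_v$ and send it to the root of the steady tree. A subarc $\beta$ arriving at a node $m$ is treated as follows.
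\begin{enumerate}
 \item If $\beta$ is not suspicious at $m$, it is finished.
 \item Otherwise cut $\beta$ at its common points with $m$. Send each part to the child of $m$ on its side of $m$. If that child does not exist, the part is finished.
\end{enumerate}
\end{astep}

We call one such execution a \emph{search}. It may branch, and the main task of the analysis is to show that it branches into only $O(1)$ paths.

\begin{astep}{6}
Cut each arc at the endpoints of its fragments, above the endpoints of $I_v$ for each node $v$ covered by one of its fragments, and at all points where a search has cut it. Sort the cuts along each arc and remove duplicates.
\end{astep}

\section{Proof of Theorem~\ref{thm:cut}}

We begin with correctness. As in~\cite{SZ}, we use that two arcs with two common points do not have the same strict order of slopes at all their common points.

\begin{lemma}\label{la:finished}
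A finished subarc meets each arc of the steady tree at most once, and is not tangent to it.
\end{lemma}

\begin{proof}
A subarc sent to a missing child meets no arc of the tree. Otherwise the subarc $\beta$ is not suspicious at some node $m$, and it can only meet arcs $a$ in the subtree of $m$. Suppose that $\beta(x)=a(x)$, and consider the table entry of $a$. If $(x-e)(\beta-a)'(x)\le0$, then at $x$
\[
 \ord(\beta-\ell)\le\ord(a-\ell)\quad\text{and}\quad\ord(u-\beta)\ge\ord(u-a),
\]
so $x$ is a falling witness. In the same way, $x$ is a rising witness if $(x-e)(\beta-a)'(x)\ge0$. A tangency is thus a witness of both kinds. If there is no tangency, two consecutive zeros of $\beta-a$ have derivatives of opposite signs and give one witness of each kind. Both cases are excluded, since $\beta$ is not suspicious.
\end{proof}

Now consider a red piece $\alpha$ and a blue piece $\beta$ of the output that meet. By Step~6, $\alpha$ is part of a fragment and lies above $I_v$ for a node $v$ covered by this fragment. The same holds for $\beta$ and a node $w$. As $I_v$ and $I_w$ intersect, we may assume by symmetry that $w$ is $v$ or a descendant of $v$. Then the fragment of $\beta$ belongs to $C(v)\cup E(v)$, and it was searched in a steady tree containing the arc of $\alpha$. The piece $\beta$ lies in one finished subarc of that search, so Lemma~\ref{la:finished} applies. Thus the output solves the cutting problem. In particular, every point of tangency is a cut point of one of its two arcs.

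The bound on the number of cuts rests on the next lemma.

\begin{lemma}\label{la:key}
There is a constant $K=K(d)$ with the following property. Consider $K$ nodes of a steady tree that have both bounds and pairwise disjoint strips, and suppose that all their bounds lie on one root path. Then no arc $b$ has a suspicious subarc at each of these nodes.
\end{lemma}

\begin{proof}
Suppose that $b$ has such subarcs. We pass to subsequences several times. Each time, the number of remaining strips tends to infinity with $K$, at a rate depending only on $d$.

The substitution $x\mapsto\pm(x-e)$ preserves orders, so we may assume that $e=0$ and that the tree is defined on $J\subset(0,\infty)$. Number the strips upward. Their bounds satisfy $\ell_1<u_1\le\ell_2<u_2\le\cdots$. The positive difference of any two distinct bounds is steady, because they lie on one root path.

\emph{Choosing the witnesses.}
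The subarcs have disjoint $x$-ranges. By the Erd\H os--Szekeres theorem, we may assume that they appear from left to right in increasing or in decreasing order of their strips. In the first case choose a falling witness $x_i$ in each strip. In the second case choose a rising witness, reflect the picture by $y\mapsto-y$, and renumber. The reflection exchanges lower and upper bounds and turns rising witnesses into falling ones. In both cases $x_1<x_2<\cdots$ are falling witnesses.

Let $a_i$ be a convex combination of the arcs $a^-,a^+$ in the table entry for $x_i$, chosen so that $a_i(x_i)=b(x_i)$. Then $\ell_i<a_i<u_i$ on $J$. Since the order of a sum is a weighted mean, $a_i-\ell_i$ and $u_i-a_i$ are steady, with the classes of that entry. Hence, at $x_i$,
\begin{equation}\label{eq:wit}
 \ord(b-\ell_i)\le\ord(a_i-\ell_i)+\eta,\qquad
 \ord(u_i-b)\ge\ord(u_i-a_i)-\eta .
\end{equation}

\emph{Choosing a reference arc.}
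Fix $x_0\in J$. We use a standard selection of a rapidly growing subsequence (compare~\cite{BM}). Let $Y_0$ be the set of the distinct numbers $\ell_i(x_0)$. Given $Y_j$, divide the smallest interval containing it into four equal parts, and let $Y_{j+1}$ consist of the elements in a most populated part. Continue as long as at least two elements remain. Let $r$ be one of the $\ell_i$ whose value lies in the last set.

The element of $Y_j$ farthest from $r(x_0)$ has distance between $\frac12\operatorname{diam}Y_j$ and $\operatorname{diam}Y_j$ from it. These distances therefore drop by a factor of at least two from each $j$ to the next. Keep the strips of those farthest elements that lie on the more frequent side of $r$.

Suppose that this is the lower side. Counting away from $r$, keep only the second, fourth, \dots\ strip. Each $u_i$ lies between $\ell_i$ and the lower bound of the next strip above it. So the remaining values $(r-u_i)(x_0)$ are positive and at least double from one strip to the next. Now apply $(x,y)\mapsto(1/x,-y)$. This reverses the order of the strips and the order of the $x_i$. It negates the orders of all positive differences, so it preserves steadiness and turns the second inequality of~\eqref{eq:wit} into the first.

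In either case we arrive at the following situation. There are $k$ strips above $r$, numbered upward, with points $x_1<\dots<x_k$ that satisfy the first inequality of~\eqref{eq:wit}. The functions
\[
 f_i=\ell_i-r\quad\text{and}\quad w_i=a_i-\ell_i
\]
are steady, and $f_{i+1}(x_0)\ge2f_i(x_0)$.

\emph{Comparing growth rates.}
Put $F=b-r$ and $\theta=\eta/(2L)\le1/2$. We have $F(x_i)=f_i(x_i)+w_i(x_i)$. By~\eqref{eq:wit}, $\ord F(x_i)$ exceeds the weighted mean of $\ord f_i(x_i)$ and $\ord w_i(x_i)$ by at most $\eta$. We claim that some $g_i\in\{f_i,w_i\}$ satisfies
\begin{equation}\label{eq:g}
 g_i(x_i)\ge\theta F(x_i)\quad\text{and}\quad
 \ord F(x_i)\le\ord g_i(x_i)+2\eta .
\end{equation}
If the summand of larger order has weight at least $\theta$, take it. Otherwise take the other summand. Its weight is at least $1-\theta\ge\theta$, and the mean exceeds its order by at most $2L\theta=\eta$. This proves the claim.

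Pass to a last subsequence, again numbered $1,\dots,k$, in which all $f_i$ have the same class and all $g_i$ have the same class $\kappa$. For $j>i$ the quotient $f_j/f_{i+1}$ then has order in $[-\eta,\eta]$, and its value at $x_0$ is at least $2^{j-i-1}$. Lemma~\ref{la:gap}, applied to this quotient or to its reciprocal, gives
\begin{equation}\label{eq:fast}
 f_j(x)\ge2^{j-i-1}\Lambda^{-1}f_{i+1}(x)\qquad\text{for all }x\in J .
\end{equation}

By~\eqref{eq:g}, all $x_i$ belong to the set
\[
 X=\{x: F(x)>0,\ \ord F(x)\le(\kappa+3)\eta\}.
\]
This set is semi-algebraic of constant complexity, so it has at most $c=c(d)$ components. One component contains points $x_i<x_j$ with $j-i\ge k/c-1$. On $[x_i,x_j]$ the quotient $F/g_i$ has order at most $3\eta=1/(2D)$. Lemma~\ref{la:gap} and~\eqref{eq:g} yield $F(x_j)\le(\Lambda/\theta)\,g_i(x_j)$. Moreover, $g_i\le a_i-r<f_{i+1}$ throughout $J$. Therefore
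\[
 f_j(x_j)\le F(x_j)\le(\Lambda/\theta)\,f_{i+1}(x_j).
\]
Together with~\eqref{eq:fast}, this gives $2^{j-i-1}\le\Lambda^2/\theta$. So $k$ is bounded in terms of $d$, a contradiction for sufficiently large $K$.
\end{proof}

Consider one search. Call a node \emph{active} if it receives a suspicious subarc. The active nodes form a subtree containing the root. Follow a path from the root to a leaf of this subtree. At each node with two active children, take the child that is not on the path. These children have disjoint strips, and their bounds lie on the path. At most two of them lack a bound, one on each side. By Lemma~\ref{la:key}, there are at most $K+1$ such children. Hence the subtree has at most $2^{K+1}$ leaves and $O(\log n)$ nodes.

The subarcs received by a node are components of the intersection of $b$ with its strip, so there are $O(1)$ of them. Consequently, \emph{a search takes $O(\log n)$ time on one processor and makes $O(\log n)$ cuts.}

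It remains to count. Step~1 creates $O(n\log n)$ pairs $(a,T)$. In Step~2 each pair yields $O(\log^2n)$ intervals and thus $O(\log^3n)$ assignments. In Step~3 each assignment yields $O(\log^2n)$ fragments. So there are $O(n\log^6n)$ fragments.

The lists of Step~4 have total length $O(n\log^7n)$. A given abscissa lies in the intervals of $O(\log n)$ trees $T$, and for each of them in $O(\log n)$ halves $J$. Since $I_v\subseteq J$ for every label $(T,J)$ in $C(v)$, each node $v$ carries $O(\log^2n)$ steady trees. Step~5 therefore performs $O(n\log^9n)$ searches, and the total number of cuts is $O(n\log^{10}n)$.

Steps 1 to 3 consist of a constant number of rounds of sorting, prefix sums, segment tree constructions and independent constant-size computations. In Step~4 we write out the root paths, which have $O(n\log^8n)$ nodes in total, and remove duplicates by sorting. For each node $a$ of a steady tree and each node $m$ with both bounds on its root path, we record the tree, $m$, the classes of $a-\ell(m)$ and $u(m)-a$, and the rank of $a$. Sorting these $O(n\log^9n)$ records gives the tables. Step~5 uses one processor per search, which writes into its own block of $O(\log n)$ cells. Step~6 sorts $O(n\log^{10}n)$ points. Every round takes $O(\log n)$ time on $O(n\log^{10}n)$ processors without concurrent writes. This completes the proof of Theorem~\ref{thm:cut}.\qed

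\section{Proofs of Theorems~\ref{thm:count} and~\ref{thm:low}}

\paragraph{Counting and Selection.}
Once the arcs are cut, the rank intervals of~\cite{CEGS,AS} become available. In this section the endpoints are also leaves of the segment trees, and $I_v$ is the union of the leaves below $v$. An $x$-range is then exactly the disjoint union of the intervals of the nodes that it covers. Cover-lists are separated by color and sorted by $y$-order.

Apply Theorem~\ref{thm:cut}. Each cut point $p$ lies on at most one arc of the other color. We find this arc in a segment tree for the input, by binary searches in the $O(\log n)$ cover-lists whose intervals contain the abscissa of $p$, with one processor for each list. If the arc exists, we cut it at $p$ too and mark $p$ on both arcs. After duplicates are removed, every intersection point is either marked or is the only common point of a red and a blue piece. There are $N=O(n\log^{10}n)$ pieces.

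Build a segment tree for the pieces. For a node $v$ and a piece $b\in C(v)\cup E(v)$, consider the pieces of the other color in $C(v)$. Those lying strictly below $b$ throughout the part of $I_v$ where $b$ is defined form a prefix of the list. Those lying strictly above form a suffix. The remaining ones are precisely the pieces that meet $b$ above $I_v$. They form the \emph{rank interval} of $b$ at $v$, which we find by two binary searches.

Let $a$ be a piece. At the abscissa of an unmarked intersection point, each of the two pieces involved covers exactly one node. Comparing these two nodes shows that each such point on $a$ arises exactly once in one of the following ways:
\begin{enumerate}
 \item $a\in E(v)$, and the other piece is in the rank interval of $a$ at $v$;
 \item $a\in C(v)$, and $a$ is in the rank interval of the other piece at $v$.
\end{enumerate}

The first case gives $O(\log n)$ subarrays of cover-lists. Each is sorted along $a$, in one direction or the other. Indeed, between meeting two pieces of a cover-list, $a$ must meet all intermediate ones, and it meets each only once.

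For the second case, build a balanced tree over the ranks of each cover-list, and store each rank interval at its $O(\log n)$ canonical nodes. Such a node represents a run of consecutive pieces of one color. It stores a list of pieces of the other color that cross the whole run above $I_v$. These pieces are disjoint and cross each member of the run once, so they appear in the same order along all members. We sort the list along one member. The second case then gives $O(\log^2n)$ lists for $a$, namely those on its root paths in these trees.

Thus the intersection points on every piece are partitioned into $O(\log^2n)$ sorted arrays, and any entry can be evaluated in constant time. The total storage is $O(N\log^2N)=O(n\log^{12}n)$. The construction takes $O(\log n)$ time on that many processors. Prefix sums over the array lengths and the marked points give all counts.

For a query, binary search in these prefix sums locates the marked point or the piece containing the answer. Selection from $p$ sorted arrays of total length at most $N$ takes $O(p\log N)$ time~\cite{FJ}. With $p=O(\log^2n)$, this proves Theorem~\ref{thm:count}.\qed

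\paragraph{The Lower Bound.}
We realize a doubling pattern like that of~\cite{PST} with line segments and parabolas. It suffices to treat $n=2^{k+1}$. For $U\subseteq\{1,\dots,k\}$, let $s_U=\sum_{j\in U}5^j$ and $t_U=\sum_{j\in U}25^j$, and define
\begin{align*}
 a_U(x)&=-2s_Ux+2s_U^2+t_U &&\text{for }2s_U<x<5^{k+1},\\
 b_U(x)&=-x^2+2s_Ux-2s_U^2+t_U &&\text{for }-1<x<2s_U .
\end{align*}
Suppose that $s_U<s_V$. Put $\sigma=s_V-s_U$ and $\tau=t_V-t_U$, and let $j$ be the largest element in which $U$ and $V$ differ. Then $\sigma>\frac34\,5^j$ and $\tau<\frac{25}{24}\,25^j$, so $2\sigma^2>\tau$. Writing $z=x-s_U-s_V$, we have
\[
 a_U-a_V=2\sigma z-\tau,\qquad b_U-b_V=-2\sigma z-\tau,\qquad a_U-b_V=z^2+\sigma^2-\tau .
\]
Where both red arcs are defined, $z>\sigma$. Where both blue arcs are defined, $z<-\sigma$. Hence arcs of the same color are disjoint, and the sets are admissible.

If $V=U\cup\{j\}$ with $j\notin U$, then $\sigma^2=\tau$. So $a_U$ and $b_V$ are tangent at $x=s_U+s_V$, which lies in both domains. This gives $k2^{k-1}$ tangencies. They occur at distinct points, since a point lies on at most one arc of each color.

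Finally, raise all blue arcs by a sufficiently small generic amount. No tangency remains, and each of the tangencies above becomes a pair of crossings in its own small neighborhood. Each of these disjoint neighborhoods must contain a cut. This proves Theorem~\ref{thm:low}.\qed

\section{Concluding Remarks}

Theorem~\ref{thm:cut} extends to more colors. If $n$ pairwise non-overlapping arcs can be divided into $\chi$ sets of disjoint arcs, we apply it to every pair of sets and obtain pseudo-segments with $O(\chi n\log^{10}n)$ cuts.

We have not tried to minimize the exponent $10$, and we do not know whether $O(n\log n)$ cuts always suffice. The constant in Lemma~\ref{la:key} is very large. It enters the running time and the space reserved for a search, but not the test for suspicious subarcs or its correctness.

The intersection step of~\cite{AS} is now available for algebraic arcs of any fixed degree. A parallel computation of the Hausdorff distance between such curved shapes along the same lines would also require a parallel construction of their Voronoi diagram, which we have not addressed.

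\end{document}
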